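# Time and Memory Complexity of Safe Bayes-Optimal Output Feedback for Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of an unknown system from input–output data requires a feedback law that estimates latent states, probes for unknown parameters, and limits the risk of constraint violation. This article shows that such a law can be computed to global accuracy $\varepsilon$ in quasi-polynomial time. The systems are nonlinear and dissipative, have Gaussian noise, and depend analytically on $d$ unknown parameters. A joint chance constraint is imposed on the entire closed-loop trajectory, and neither observability nor identifiability is required. For $T$ time steps and sensors of finite range, synthesis takes time $\exp(O(\log^{d+1}(T/\varepsilon)))$, and the controller stores $O(\log^{d+1}(T/\varepsilon))$ bits. Both bounds are optimal: the second unconditionally, and the first under the exponential time hypothesis. The time lower bound already holds for open-loop chance-constrained planning, so feedback and active learning do not raise the exponent. For sensors of unlimited range, the upper bounds hold with exponent $2d+1$. For contracting analytic systems with finite-range sensors, a simulator suffices, and the bounds are independent of the state dimension.

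## 1 Introduction

The inputs applied to an unknown system determine both its motion and the data from which it can be learned. Lefringhausen, Daniels, Fink, and Hirche [1] formulate a Bayesian version of this control problem with latent states and chance constraints. They compute input sequences by local optimization and certify each plan, assuming independent posterior samples. They leave the synthesis of output-feedback policies to future work. An optimal solution meets four obstacles:

1. **Infinite-dimensional posterior:** The joint posterior of parameters and states has no finite parameterization in general.
2. **Permanent information:** The parameters are constant, so old measurements never become irrelevant.
3. **Dual effect:** An input must be valued for the information it produces as well as for its direct effect [2].
4. **Closed-loop safety:** The constraint concerns the whole latent trajectory, and the controller does not observe whether it has been violated.

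Practical dual controllers approximate the Bellman equation, usually without a global error bound [3]. Planning under partial observation is PSPACE-hard in general [4]. Finite-window policies are near-optimal when the filter forgets its initialization [5], and quasi-polynomial planning is possible for finite observable or decodable models [6,7]. An unknown constant parameter generally violates these hypotheses.

Covering arguments [8,9] and approximate information states [10] reduce planning to compressing the posterior. Gridding the parameters leaves a belief simplex of polynomial dimension, however, and hence an exponential planning problem. Polynomial approximations of log-likelihoods have been used for compression in estimation [11,12]. With latent states, they require control of the complex zeros of the marginal likelihood. Analyticity results of this kind are known for finite and for strongly mixing hidden Markov models [13,14]. Joint chance constraints have been treated by state augmentation when the state is measured; see [15].

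To our knowledge, no algorithm with a global guarantee and running time subexponential in the horizon was known for the combined problem. Let $T$ be the total number of recorded and planned steps, and let $L=1+\log(T/\varepsilon)$. The contributions are as follows.

(i) We compute an $\varepsilon$-optimal output-feedback law that satisfies the closed-loop chance constraint. For finite-range sensors, this takes deterministic time $\exp(O(L^{d+1}))$, and the law has $O(L^{d+1})$ bits of memory. For unlimited range, the exponent is $2d+1$.

(ii) For contracting systems with arbitrary process noise, we obtain the exponent $d+1$ with constants independent of the state dimension.

(iii) We prove that $d+1$ cannot be lowered, even for scalar state, input, and output.

These results classify complexity. The constants are large, and no practical efficiency is claimed.

**Outline.** Section 2 states the problem. Section 3 analyzes the filters conditioned on the parameter, and Section 4 constructs the controller. Section 5 treats contracting systems, Section 6 proves the lower bounds, and Section 7 concludes.

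**Notation.** $|\cdot|$ is the Euclidean norm and $\delta_x$ the point mass at $x$. We write $\mu(\varphi)=\int\varphi\,d\mu$. The set $\Theta_\rho\subset\mathbb C^d$ consists of the points at maximum-norm distance less than $\rho$ from $\Theta=[-1,1]^d$. The positive constants $C,c$ may change from line to line.

## 2 Problem Formulation

Consider the system
$$
x_{t+1}=f_{\theta,t}(x_t,u_t)+v_t,\qquad y_t=\operatorname{sat}_R\big(g_{\theta,t}(x_t,u_t)+w_t\big),\tag{1}
$$
started from $(x_{-1},u_{-1})=0$. The state $x_t\in\mathbb R^{n_x}$ is latent, the input satisfies $u_t\in[-1,1]^{n_u}$, and $y_t\in\mathbb R^{n_y}$ is measured. The parameter $\theta\in\Theta$ is unknown, with $d\ge1$. The noises $v_t\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and $w_t\sim\mathcal N(0,I)$ are independent of each other, over time, and of $\theta$. The map $\operatorname{sat}_R$ clips each coordinate to the sensor range $[-R,R]$, where $1\le R\le\infty$.

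**Assumption 1 (Prior and dynamics).** There are $B\ge1$ and $\kappa\in(0,1)$ with the following properties. The parameter is drawn from a prior with $B$-Lipschitz log-density. The functions $f$ and $g$ extend holomorphically in $\theta$ to $\Theta_{1/B}$, where they are bounded by $B(1+|x|)$. For real $\theta$, we have $|f_{\theta,t}(x,u)|\le\kappa|x|+B$, and both functions satisfy
$$
|F(x,u)-F(x',u')|\le B(1+|x|+|x'|)(|x-x'|+|u-u'|).\tag{2}
$$

After a change of coordinates, this includes a stable linear system plus a bounded Lipschitz basis-function expansion with unknown coefficients. Multiple equilibria and multimodal posteriors are allowed.

A dataset $\mathbb D=(u_{0:t_0-1},y_{0:t_0-1})$, possibly empty, is given. The horizon is $H$, and $T=t_0+H$. A *control law* $\pi$ is any measurable, possibly randomized rule that selects $u_t$ from the record $(u_{0:t-1},y_{0:t-1})$. Its cost and violation probability are
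$$
J(\pi)=\mathbb E\Big[\sum_{t=t_0}^{T-1}J_t(x_t,u_t)\,\Big|\,\mathbb D\Big],\qquad
\nu(\pi)=\mathbb P\big(x_t\notin\mathbb X_t\text{ for some }t_0\le t<T\mid\mathbb D\big).\tag{3}
$$
The optimal value is $J^*(\alpha)=\inf\{J(\pi):\nu(\pi)\le\alpha\}$.

**Assumption 2 (Cost and constraints).** Each $J_t$ satisfies (2) and $|J_t|\le B(1+|x|^2)$. Each $\mathbb X_t$ is a Boolean combination of at most $B$ convex Borel sets. Its intersection with $\mathbb K=\{|x|\le B\}$ has volume at least $1/B$.

Fix $\varepsilon\in(0,1]$. We measure the size of the outputs on a time interval $I$ by the condition
$$
\sum_{t\in I}|y_t|^2\le b\,(|I|+L).\tag{4}
$$
For $R<\infty$, it always holds with $b=n_yR^2$. For $R=\infty$, we require $\mathbb D$ to satisfy (4) on all intervals with a fixed constant $b_0$. Lemma 5 below shows that this is typical.

Evaluating a model function to a requested precision, or testing membership in $\mathbb X_t$, counts as one operation. Constants may depend on the dimensions and on $B,\kappa,\Sigma,R,b_0$. They do not depend on $T$, $\varepsilon$, or the particular model.

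## 3 Filters Conditioned on the Parameter

Fix a record. Let $G_t(z)$ be the likelihood of $y_t$ given $\theta$ and $x_t=z$. It is a product of Gaussian densities and, for saturated coordinates, Gaussian tail probabilities. In particular, $G_t\le1$.

We use two filters. Filter 0 uses $G_t$, whereas filter 1 uses $G_t\mathbf 1_{\mathbb X_t}$ for $t\ge t_0$. This section applies to both, so we omit the index. With $p_v$ the density of $v_t$, define
$$
k_t(x,z)=p_v\big(z-f_{\theta,t-1}(x,u_{t-1})\big)G_t(z),\qquad Q_t\varphi(x)=\int k_t(x,z)\varphi(z)\,dz,
$$
$$
\mu_{-1}=\delta_0,\qquad \mu_t=\frac{\mu_{t-1}Q_t}{\mu_{t-1}Q_t1},\qquad \ell_t(\theta)=\log\mu_{t-1}Q_t1 .
$$

Let $V(x)=e^{c_V|x|^2}$. Functions carry the norm $\|\varphi\|=\sup|\varphi|/V$, and measures and operators carry the induced norms. For small constants $c_V,\rho_0$ and all $\theta\in\Theta_{\rho_0}$,
$$
|k_t(x,z)|\,V(z)\le C\,V(x)\,e^{-c(|x|^2+|z|^2)}.\tag{5}
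$$
This bound also holds with $G_t$ replaced by one.

To verify (5), complete the square to obtain $p_v(z-f)e^{s|z|^2}\le Ce^{s(1+Cs)|f|^2}$ for small $s$. Since $\kappa<1$, taking $s$ slightly larger than $c_V$ proves the real case. By Cauchy's estimate, a complex displacement of size $\rho_0$ changes $f$ and $g$ by at most $C\rho_0(1+|x|)$. This slightly increases $\kappa$ and adds a factor $\exp(C\rho_0^2(1+|x|^2+|z|^2))$. Both are absorbed when $\rho_0$ is small.

The Gaussian factor in (5) absorbs polynomials. Therefore $Q_t$ is bounded and $C$-Lipschitz in the inputs and unsaturated outputs for real $\theta$. It is also holomorphic in $\theta$ and $C$-Lipschitz on $\Theta_{\rho_0/2}$. For real $\theta$, Assumption 2 gives
$$
Q_t\mathbf 1_{\mathbb K}(x)\ge e^{-C(1+|x|^2+|y_t|^2)}.\tag{6}
$$

For a product $Q$ of $j$ consecutive kernels with real $\theta$, write $\Phi\mu=\mu Q/\mu Q1$, $\lambda=Q1(0)$, and $\bar\mu=\Phi\delta_0$. The first lemma adapts the pair-of-paths and drift arguments of [16,17].

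**Lemma 1 (Forgetting).** *Let $\theta$ be real and $|y_t|^2\le Y$ for all $t$, where $Y\ge1$. There is $2\le A\le e^{CY}$ such that the set $\mathcal P$ of probability measures with $\mu(V)\le A\mu(\mathbb K)$ is invariant under the filter. If the $j$ outputs in $Q$ satisfy $\sum|y_t|^2\le b'j$, then*
$$
\|\Phi\mu-\Phi\mu'\|\le CA^2e^{-cj}\qquad(\mu,\mu'\in\mathcal P),\tag{7}
$$
*where $C,c$ depend on $b'$ but not on $Y$. If $R<\infty$, there is a constant $C_1\ge1$ such that, for all $j$, $\varphi$, and $\mu\in\mathcal P$,*
$$
\|Q1\|\le C_1\lambda,\qquad \mu Q1\ge\lambda/C_1,\qquad \|Q\varphi-\bar\mu(\varphi)Q1\|\le C_1e^{-cj}\lambda\|\varphi\|.\tag{8}
$$

**Proof.** By (6), $Q_t\mathbf 1_{\mathbb K}\ge c_0\mathbf 1_{\mathbb K}$ with $c_0=e^{-CY}$. By (5), $Q_tV\le c_0V/2$ outside a ball of squared radius $O(Y)$. Using (6) inside this ball gives
$$
Q_tV\le\tfrac{c_0}2V+\tfrac A2Q_t\mathbf 1_{\mathbb K}
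$$
with $A=e^{O(Y)}$. Integration against $\mu\in\mathcal P$ proves invariance.

Put $Z=\mu Q1$ and $Z'=\mu'Q1$. By (6), $Z\ge\mu(\mathbb K)e^{-Cj}$, and similarly for $Z'$. For $\|\varphi\|\le1$ and $\psi(z,z')=\varphi(z)-\varphi(z')$,
$$
ZZ'\big(\Phi\mu(\varphi)-\Phi\mu'(\varphi)\big)=(\mu\otimes\mu')(Q\otimes Q)\psi .
$$
Each $Q_t\otimes Q_t$ preserves antisymmetry. The minimum of $k_t(x,z)k_t(x',z')$ and $k_t(x,z')k_t(x',z)$ is symmetric in $(z,z')$, so it annihilates antisymmetric functions. We may therefore subtract it at every step. This multiplies the pair kernel by
$$
\Big(1-e^{-(f(x)-f(x'))^\top\Sigma^{-1}(z-z')}\Big)_+ .\tag{9}
$$

For a pair of paths, let $S=\sum_{s<j}(|z_s|^2+|z'_s|^2)$, and let $K$ be a large constant. On $\{S>Kj\}$, bound the likelihoods and (9) by one, and use $|\psi|\le2V\otimes V$. Iterating (5) bounds the contribution of these paths by
$$
2C^{j}e^{-cKj}\mu(V)\mu'(V)\le2A^2e^{-j}ZZ',
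$$
provided that $K$ is large enough.

On $\{S\le Kj\}$, at most $j/4$ summands exceed $4K$. Hence at least $j/2-1$ factors (9) are at most $1-e^{-CK}$. The contribution is at most $Ce^{-cj}ZZ'(\Phi\mu(V)+\Phi\mu'(V))$. Since $\Phi\mu(V),\Phi\mu'(V)\le A$, this proves (7).

If $R<\infty$, we take $Y=b'=n_yR^2$, so $A$ is constant. The one-step normalizers of the filters started from $\mu$ and $\delta_0$ are at least $c$, and they differ by at most $Ce^{-cs}$ at step $s$. Thus $\mu Q1/\lambda\in[1/C,C]$ on $\mathcal P$. For every $x$, the measure $\delta_x+V(x)\delta_0$ has mass at most $2V(x)$, and its normalization lies in $\mathcal P$. Apply the last bound and (7) to this measure. Since $Q\varphi-\bar\mu(\varphi)Q1$ vanishes at zero, (8) follows. ∎

Forgetting at real parameters keeps the complex zeros of the likelihood away from $\Theta$, however long the record is.

**Lemma 2 (Uniform analyticity).** *If $R<\infty$, there is a constant $\rho>0$ such that, for every record, $\ell_t$ extends holomorphically to $\Theta_\rho$ with $|\ell_t|\le C$.*

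**Proof.** Let $r=1/(4C_1^2)$, and let $\mathcal N$ be the set of complex linear functionals within distance $r$ of $\mathcal P$. Their norms are at most $2A$. Choose a block length $n$ with $2AC_1e^{-cn}\le r/(4C_1)$.

For products of at most $n$ kernels, $\lambda$ is bounded below. We can thus choose $\rho$ such that
$$
4A^2\|Q_\theta-Q_{\theta_0}\|\le r\lambda/(4C_1)
$$
whenever $\theta$ is within $\rho$ of a real $\theta_0$. Here $\lambda$ and $\bar\mu$ refer to $\theta_0$.

Let $\mu$ be within $r$ of $\mu_0\in\mathcal P$. By (8),
$$
|\mu Q_\theta1-\mu_0Q_{\theta_0}1|\le rC_1\lambda+\frac{r\lambda}{4C_1}\le\frac{\lambda}{2C_1}.
$$
Hence $\operatorname{Re}\mu Q_\theta1\ge\lambda/(2C_1)$ and $|\mu Q_\theta1|\le C$. For a full block, (8) also gives
$$
\|\mu Q_\theta-(\mu Q_\theta1)\bar\mu\|\le2AC_1e^{-cn}\lambda+4A^2\|Q_\theta-Q_{\theta_0}\|\le\frac{r\lambda}{2C_1}.
$$
Division by $|\mu Q_\theta1|$ shows that the normalized update maps $\mathcal N$ into itself.

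By induction, the complex filter lies in $\mathcal N$ at every block boundary. The likelihood accumulated since the last boundary therefore stays in a fixed compact subset of the open right half-plane. Its principal logarithm is bounded and holomorphic, and $\ell_t$ is a difference of two such logarithms. ∎

We use two standard facts about polynomials of degree at most $D$ in each variable. Both follow by applying [18, Theorems 8.1 and 15.2] coordinatewise.

- A holomorphic function bounded by $M$ on $\Theta_\rho$, $\rho\le1$, is within $CM\rho^{-d}e^{-\rho D/2}$ of such a polynomial on $\Theta$.
- The maximum modulus of such a polynomial on $\Theta$ is at most $(D+1)^d$ times its maximum modulus on the Chebyshev grid $\Gamma=\{\cos(j\pi/D):0\le j\le D\}^d$.

Let $[\cdot]$ round inputs and unsaturated output coordinates toward zero to multiples of $\eta$. Saturated coordinates and the dataset are left unchanged. The *window approximations* $\hat\mu_{t-1}$ and $\hat\ell_t$ are obtained by starting the filter from $\delta_0$ at time $\max(t-m-1,-1)$ and running it on the rounded record.

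**Lemma 3 (Finite approximation).** *Fix $b$, and let $\xi=e^{-KL}$ for a constant $K\ge1$. There are $m=O(L)$, $\eta=e^{-O(L)}\le\xi$, and $D$ such that the following holds on $\Theta$ whenever (4) holds on intervals of length at most $m+1$.*

*(a) $\|\mu_{t-1}-\hat\mu_{t-1}\|\le\xi$ and $|\ell_t-\hat\ell_t|\le\xi$.*

*(b) The window approximations are $e^{O(L)}$-Lipschitz in $\theta$. They can be computed to accuracy $e^{-O(L)}$ in time $e^{O(L)}$.*

*(c) $\ell_t$ is within $\xi$ of a polynomial of degree at most $D$ in each variable. Here $D\le CKL$ if $R<\infty$, and $D\le C(KL)^2$ if $R=\infty$.*

**Proof.** By (4), we may take $Y=O(L)$. Thus $A=e^{O(L)}$ and $\mu Q_t1\ge e^{-O(L)}$ on $\mathcal P$. For $m\ge L$, (7) applies to a full window with $b'=2b$. Taking $m=\lceil CKL\rceil$ makes the error of restarting the filter at most $\xi/2$ in both quantities.

The window likelihoods are at least $e^{-Cm}$. Perturbing each kernel by a sufficiently small $\eta'$ in norm therefore changes the window approximations by at most $e^{Cm}\eta'$. This proves (a) and the Lipschitz bound.

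To compute them, set each kernel to zero outside a box of radius $C\sqrt{\log(1/h)}$. Inside, use its values at the centers of cubes of side $h$. The cubes that meet the boundary of one of the convex sets have total volume $h\log^{O(1)}(1/h)$. By (2) and (5), the operator error is $O(\sqrt h)$. With $h=e^{-O(L)}$, (b) follows by matrix multiplication.

For $R<\infty$, (c) follows from Lemma 2. For $R=\infty$, let $W(\theta)=\delta_0Q_\theta1$ for a product of at most $m+1$ kernels. Moving from a real $\theta_0$ to a nearby complex $\theta$ multiplies the path integrand by $e^\Delta$, where
$$
|\Delta|\le C|\theta-\theta_0|\,\Xi,\qquad \Xi=m+\textstyle\sum_s|z_s|^2 .
$$
Under the normalized integrand at $\theta_0$, (5) and (6) give $\mathbb Ee^{c\Xi}\le e^{Cm}$. Jensen's inequality yields
$$
|W(\theta)/W(\theta_0)-1|\le\mathbb Ee^{|\Delta|}-1\le e^{Cm|\theta-\theta_0|}-1\le\tfrac12
$$
for $|\theta-\theta_0|\le c/m$. Hence $\log W$ is holomorphic and bounded by $Cm$ on $\Theta_{c/m}$. On $\Theta$, the function $\ell_t$ is within $\xi/2$ of a difference of two such logarithms, which proves (c). ∎

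## 4 Synthesis of Output-Feedback Laws

Throughout this section, let $\omega=d+1$ if $R<\infty$ and $\omega=2d+1$ if $R=\infty$.

### 4.1 Finite Information State

The controller runs both filters at the points of $\Gamma$. Its memory $\sigma_t$ has two parts:

- the last $m+1$ rounded input–output pairs from time $t_0$ onward;
- one counter for each filter and each $\theta\in\Gamma$.

Each counter starts at zero. At time $t$, it is increased by a multiple of $\xi$ within $\xi$ of $\hat\ell_t(\theta)$, computed by a fixed procedure. If the stored outputs violate (4), the memory enters an absorbing state $\bot$. For $R<\infty$, we take $b=n_yR^2$, so this never happens.

The update is a function of $(t,\sigma_t,[u_t],[y_t])$. Before $\bot$ is reached, the true record satisfies the hypothesis of Lemma 3 with a larger constant $b$. Each stored number takes $O(L)$ bits, so the memory size is
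$$
O\big(L^2+(D+1)^dL\big)=O(L^\omega).\tag{10}
$$

**Lemma 4 (Approximate sufficiency).** *Let $\delta=e^{-O(L)}$ be given. For a suitable $\xi=e^{-O(L)}$, the triple $(t,\sigma_t,[u_t])$ with $\sigma_t\ne\bot$ determines each of the following within $\delta$, conditionally on the record and $u_t$:*

- *the law of $y_t$, in total variation;*
- *the expectation of $J_t(x_t,u_t)$;*
- *the probability that a constraint was violated before time $t$.*

*For a given record, the last two quantities and the law of $\sigma_{t+1}$ can be computed within $\delta$ in time $e^{O(L)}$.*

**Proof.** Let $S^i=\sum_{s=t_0}^{t-1}\ell_s^i$ for filter $i$. The joint posterior of $(\theta,x_{t-1})$ is proportional to $p(\theta\mid\mathbb D)e^{S^0(\theta)}\mu_{t-1}^0$. The probability of no violation so far is
$$
\frac{\int p(\theta\mid\mathbb D)e^{S^1(\theta)}d\theta}{\int p(\theta\mid\mathbb D)e^{S^0(\theta)}d\theta}.\tag{11}
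$$

Consider two records with the same memory. The difference of their functions $S^i$ is at most $4H\xi$ on $\Gamma$. By Lemma 3(c), it is within $2H\xi$ of a polynomial of degree at most $D$ in each variable. It is therefore at most $8(D+1)^dH\xi$ on all of $\Theta$. By Lemma 3(a), the two state filters differ by at most $2\xi$.

Given $\theta$ and $x_{t-1}=x$, consider the expected stage cost and the probability of any event for $y_t$. As functions of $x$, these have norm at most $C$, and they are $C$-Lipschitz in that norm with respect to $\theta$ and the inputs. All three quantities thus differ by at most $CA(D+1)^dH\xi$. This is less than $\delta$ when $K$ in Lemma 3 is large.

For the computation, replace all log-likelihood increments, including those of $\mathbb D$, and the state filter by their window approximations. The error is $O(AT\xi)$. Then integrate on grids of mesh $e^{-O(L)}$, using Lemma 3(b). Only $e^{O(L)}$ rounded outputs do not lead to $\bot$. ∎

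The posterior may be much narrower than the spacing of $\Gamma$. The counters still determine it because the interpolated object is its logarithm.

### 4.2 Linear Program

Lemma 4 yields a finite constrained Markov decision process, which we solve by the usual occupation-measure program [19].

**Algorithm 1 (Synthesis).**

1. Enumerate the reachable pairs $(t,\sigma)$ forward in time. Keep one rounded record that leads to each.
2. For each such record and rounded input $u$, compute transition probabilities $\hat P_t(\sigma'\mid\sigma,u)$ and a stage cost $\hat J_t(\sigma,u)$. At time $T$, compute the violation probability $\hat\nu(\sigma)$. At $\bot$, set $\hat J_t=0$ and $\hat\nu=1$.
3. Starting from the point mass $z_{t_0}$ at the initial memory, solve
$$
\begin{aligned}
\min_{z\ge0}\ &\sum_{t,\sigma,u}z_t(\sigma,u)\hat J_t(\sigma,u)\\
\text{s.t. }\ &\sum_uz_t(\sigma,u)=z_t(\sigma),\qquad z_{t+1}(\sigma')=\sum_{\sigma,u}z_t(\sigma,u)\hat P_t(\sigma'\mid\sigma,u),\\
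&\sum_\sigma z_T(\sigma)\hat\nu(\sigma)\le\alpha-\varepsilon/2 .
\end{aligned}\tag{12}
$$
4. If (12) is infeasible, report this. Otherwise, return its value and the law $\hat\pi$ that selects $u$ with probability $z_t(\sigma_t,u)/z_t(\sigma_t)$. If $z_t(\sigma_t)=0$, it selects $u=0$.

### 4.3 Analysis

For unlimited sensor range, we first bound the probability of reaching $\bot$.

**Lemma 5 (Output tails).** *Under every control law, $\mathbb E[V(x_t)\mid\mathbb D]\le e^{CL}$ for $t\ge t_0$. For every constant $K$, there is $b$ such that (4) holds on all intervals in $[t_0,T-1]$ with probability at least $1-e^{-KL}$.*

**Proof.** Lemma 1 gives $\mathbb E[V(x_{t_0-1})\mid\mathbb D]\le e^{CL}$. For every input, (5) bounds the conditional expectation of $V(x_{t+1})$ by
$$
CV(x_t)e^{-c|x_t|^2}\le V(x_t)/2+C.
$$
This proves the first claim. Iteration also gives $\mathbb E\exp(c\sum_I|x_t|^2)\le e^{C(|I|+L)}$. Since $|y_t|^2\le C(1+|x_t|^2+|w_t|^2)$, the Cauchy–Schwarz inequality gives the same bound for the outputs with a smaller $c$. Markov's inequality and a union bound over at most $T^2$ intervals finish the proof. ∎

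**Theorem 6 (Globally near-optimal safe control).** *Under Assumptions 1 and 2, Algorithm 1 runs in deterministic time $\exp(O(L^\omega))$. If it reports infeasibility, no control law has $\nu(\pi)\le\alpha-\varepsilon$. Otherwise, $\hat\pi$ has $O(L^\omega)$ bits of memory and satisfies*
$$
\nu(\hat\pi)\le\alpha,\qquad J(\hat\pi)\le J^*(\alpha-\varepsilon)+\varepsilon .
$$
*The returned value is within $\varepsilon/2$ of $J(\hat\pi)$.*

**Proof.** By (10) and Lemma 4, program (12) has size $\exp(O(L^\omega))$ and can be built in that time with rational coefficients of $O(L)$ bits. Linear programming takes polynomial time.

By Lemma 5, the second moment of $\sum_t|J_t|$ is $e^{O(L)}$, uniformly over control laws. Choose $b$ so that both the probability of reaching $\bot$ and the expected absolute cost on that event are at most $\varepsilon/4$. This fixes $A$, and $|\hat J_t|\le CA$. Then choose $\delta=c\varepsilon/(H^2A)$.

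Run the memory alongside an arbitrary law $\pi$. By Lemma 4, the expectations of $\sum_t\hat J_t(\sigma_t,[u_t])$ and $\hat\nu(\sigma_T)$ are within $\varepsilon/4+2H\delta$ of $J(\pi)$ and $\nu(\pi)$, respectively.

Now modify the experiment while $\sigma_t\ne\bot$. First draw $\sigma_{t+1}$ from $\hat P_t$, which we take to be supported on the possible successors. Then draw $y_t$ from its true conditional law given the record, $u_t$, and $\sigma_{t+1}$. Each possible successor has positive true probability, so this is well defined.

Each step changes by at most $2\delta$ in total variation. The law of the entire record therefore changes by at most $2H\delta$, and the two expectations change by at most $CH^2A\delta$. In the modified experiment, the probabilities of $(\sigma_t,[u_t])$ satisfy the flow equations of (12).

Thus every $\pi$ yields a flow whose cost and risk are within $\varepsilon/2$ of $J(\pi)$ and $\nu(\pi)$. If $\nu(\pi)\le\alpha-\varepsilon$, this flow is feasible. For $\hat\pi$, the flow is the computed optimizer. These two facts prove all claims. ∎

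The competing laws may use the entire unrounded record and probe the system in any way. The risk bound covers the complete closed-loop trajectory and requires no assumption about a sampler.

## 5 Contracting Systems of Arbitrary Dimension

The exponent in Theorem 6 is independent of $n_x$, but the constants are not. Contraction removes this dependence and permits degenerate, non-additive process noise.

**Assumption 3 (Contracting dynamics).** The prior and measurement equation are as before, with $R<\infty$. The state obeys $x_{t+1}=f_{\theta,t}(x_t,u_t,v_t)$, where the independent variables $v_t$ can be simulated. The constraints are $h_t(x_t)+w'_t\le r_t$, with thresholds $r_t\in[0,\infty]$ and unobserved independent noise $w'_t\sim\mathcal N(0,1)$.

Let $\mathbb B$ be the open unit ball of $\mathbb C^{n_x}$. The functions $f,g,h_t,J_t$ are measurable, holomorphic in $(\theta,x)\in\Theta_{1/B}\times\mathbb B$, real at real arguments, and $B$-Lipschitz in $u$. The last three are bounded by $B$. The map $f$ is $\kappa$-Lipschitz in $x$ and satisfies $|f|\le\kappa$.

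**Theorem 7 (Independence of the state dimension).** *Under Assumption 3, a randomized algorithm achieves the conclusions of Theorem 6 with $\omega=d+1$ and probability at least $1-\varepsilon$. If each simulator call counts as one operation, no constant depends on $n_x$.*

**Proof.** We establish (8) by a transfer-operator argument in the spirit of [20]. Use the space of bounded holomorphic functions on $\mathbb B$ with the supremum norm. Let $\mathcal P$ contain all probability measures on the real unit ball, so that $A=1$. Set
$$
Q_t\varphi(x)=\mathbb E\big[(G_t\varphi)(f_{\theta,t-1}(x,u_{t-1},v_{t-1}))\big].
$$
For filter 1, $G_t(z)$ includes the factor $\mathbb P(h_t(z)+w'_t\le r_t)$, extended holomorphically.

We have $\|G_t\|\le C$, and $c\le G_t\le1$ at real arguments. By Cauchy's estimate, every $\varphi$ is $\|\varphi\|/(1-\kappa)$-Lipschitz on $\{|x|\le\kappa\}$. Hence $Q_t$ has the boundedness, analyticity, and Lipschitz properties used in Section 3.

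Fix a real $\theta$. Drive two trajectories with the same noise, starting from $x\in\mathbb B$ and a real $x'$. Their distance after $s$ steps is at most $2\kappa^s$. Therefore
$$
\prod_s|G_s(x_s)|\le\prod_s(1+C\kappa^s)G_s(x'_s)\le C\prod_sG_s(x'_s).\tag{13}
$$
This proves the first two bounds in (8).

For the third, it suffices to treat $\varphi$ that is real at real points. Let $Q^{(s)}$ be the product of the last $s$ kernels of $Q$, and put
$$
\beta_s=Q^{(s)}1,\qquad\psi_s=Q^{(s)}\varphi-\bar\mu(\varphi)\beta_s,\qquad e_s=\|\psi_s\|/\beta_s(0).
$$
Let $o_s$ be the oscillation of $\psi_s/\beta_s$ on the real ball. The number $\psi_j(0)/\beta_j(0)=0$ is an average of this ratio, so $|\psi_s/\beta_s|\le o_s$ there. Comparing with the trajectory from zero and using (13) gives
$$
e_{s+n}\le C(o_s+\kappa^ne_s).
$$

For real $x$, the ratio $(\psi_{s+n}/\beta_{s+n})(x)$ is the mean of $(\psi_s/\beta_s)(x_n)$ under a reweighted noise law. By (13), these laws share mass at least $c$ for any two starting points, uniformly in $n$. On the shared part, the endpoints are within $2\kappa^n$, and the ratio is $Ce_s$-Lipschitz. Thus
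$$
o_{s+n}\le(1-c)o_s+C\kappa^ne_s .
$$
For a small constant $c'$ and a large constant $n$, the quantity $o_s+c'e_s$ contracts every $n$ steps. It is at most $C\|\varphi\|$ for $s<n$. This proves (8), which implies (7).

Lemma 2 and the approximation arguments for $R<\infty$ now apply unchanged. Only integration over the state must be replaced. Each required window quantity is obtained from a ratio of expectations over $O(L)$ simulated steps, with bounded integrands and denominator at least $e^{-O(L)}$. By Hoeffding's inequality, $e^{O(L)}$ fresh simulations per quantity make all $\exp(O(L^{d+1}))$ estimates sufficiently accurate with probability at least $1-\varepsilon$. The counter increments are tabulated once, so the memory update remains deterministic. ∎

## 6 Lower Bounds

Fix $d\ge1$ and a range $R$ that is rational or infinite. All instances below are time-varying, with $n_x=n_u=n_y=1$, $\Sigma=1$, no initial data, and a uniform prior. They satisfy Assumptions 1 and 2 with $B=4$ and $\kappa=1/2$.

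For a large integer $q$, let $a=4^{-Kq}$, where $K$ is a sufficiently large integer constant. Define
$$
s_{j,\vartheta}(\theta)=\sqrt2\cos(\pi j^\top\theta-\vartheta),\quad j\in\{1,\dots,q\}^d,\qquad \chi(\theta)=\cos(3\pi q\theta_1).
$$
There are $k=q^d$ indices $j$. Write $\langle\cdot\rangle$ for the prior mean. Then
$$
\langle s_{j,\vartheta}\rangle=0,\qquad\langle s_{j,\vartheta}s_{j',\vartheta'}\rangle=\mathbf 1\{j=j'\}\cos(\vartheta-\vartheta').
$$
If $p$ is a product of at most two of these signals, comparing frequencies in $\theta_1$ gives
$$
\langle\chi p\rangle=\langle\chi^3p\rangle=0,\qquad\langle\chi^2p\rangle=\tfrac12\langle p\rangle.\tag{14}
$$

### 6.1 Computation Time

The exponential time hypothesis (ETH) states that, for some $c>0$, 3-SAT with $n$ variables cannot be decided in deterministic time $O(2^{cn})$ [21].

**Theorem 8 (Time lower bound).** *Under ETH, there is $c>0$ such that neither of the following can be done in time $\exp(cL^{d+1})$.*

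*(a) Distinguish whether some input sequence has $\nu\le\alpha-\varepsilon$ or every control law has $\nu>\alpha$.*

*(b) Approximate the unconstrained optimal cost within $\varepsilon=1$.*

**Proof.** Take a formula with $n$ variables and no repeated clauses. Let $q=\lceil n^{1/(d+1)}\rceil$, and split the variables into $k$ blocks of at most $q$ bits. Encode the assignments of a block by phases $i\pi/2^{q+1}$, $0\le i<2^q$. The inputs select signals $\psi_t(\theta)$ during $N=q^{O(1)}$ steps.

- First comes one *assignment step* per block $j$, with $\psi_t=s_{j,\vartheta_j}$ and $\vartheta_j=\pi(u_t+1)/4$.
- Then comes one *clause step* per clause. Let $I_t$ be the set of at most three blocks in the clause. List all sums $\sum_{j\in I_t}\pm s_{j,\vartheta'_j}$ whose phases encode an assignment that satisfies the clause. Equally spaced inputs select the entries, with linear interpolation in between.

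These signals are bounded by 5 on $\Theta$. On $\Theta_1$, the signals, their Lipschitz constants in $u$, and $\chi$ are bounded by $e^{O(q)}$. Multiplication by $a$ therefore makes them admissible.

Suppose that the formula is unsatisfiable. Round arbitrary phases $\vartheta_j$ to the nearest encoding. The resulting assignment violates some clause, and every entry listed for that clause has a block with
$$
0\le\cos(\vartheta_j-\vartheta'_j)\le1-\gamma,\qquad\gamma=1-\cos(\pi/2^{q+2})\ge c4^{-q}.\tag{15}
$$

*Part (a).* Let $g=0$ and $x_{t+1}=a_t\psi_t(\theta)+v_t$. Take $a_t=a$ at assignment steps and $a_t=a^{3/2}$ at clause steps. Require $x_t\le\sqrt q$ for $1\le t\le N$.

Let $F$ be the standard normal distribution function, and expand
$$
F(\sqrt q-z)/F(\sqrt q)=1-\tau z+\tau'z^2+O(|z|^3).
$$
Here $\tau,\tau'$ are bounded and $\tau\ge ce^{-q/2}$. For an input sequence, orthogonality gives
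$$
\frac{1-\nu}{F(\sqrt q)^N}=1+\tau'ka^2+\tau^2a^{5/2}\sum_{s\text{ assignment}}\ \sum_{t\text{ clause}}\langle\psi_s\psi_t\rangle+O(a^3N^3).
$$
If the formula is satisfiable, the double sum can equal $\sum_t|I_t|$. Otherwise, (15) bounds it by $\sum_t|I_t|-\gamma$.

Since $F(\sqrt q)^N\ge1/2$ for large $q$, the two cases are separated by a computable gap larger than $3a^3$. Feedback and randomization cannot help, because the outputs are pure noise. Take $\varepsilon=a^3$.

*Part (b).* Let $x_{t+1}=a\chi(\theta)+v_t$. During the first $N$ steps, the cost is zero and $g=a\phi_t(\theta)$. Here $\phi_t=\psi_t$ at assignment steps and $\phi_t=\chi\psi_t$ at clause steps. During a further $a^{-7}$ steps, $g=0$ and the cost is $(u_t-x_t)^2$.

Let $\mathcal H$ be the record of the first $N$ steps. The best later input is $a\mathbb E[\chi\mid\mathcal H]$, so the optimal cost is
$$
a^{-7}+a^{-5}\Big(\tfrac12-\sup_\pi\mathcal I(\pi)\Big),\qquad \mathcal I(\pi)=\mathbb E\big[\mathbb E[\chi\mid\mathcal H]^2\big].\tag{16}
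$$

Let $\mathbb P_0$ be the law under $\pi$ when $y_t=\operatorname{sat}_R(w_t)$. Under this law, the variables $\zeta_t=\mathbb E_0[w_t\mid y_t]$ are i.i.d. and centered, and $\zeta_t=y_t$ when $|y_t|<R$. The likelihood ratio of $\mathcal H$ is
$$
\begin{aligned}
\Lambda_\theta&=\mathbb E_0\Big[\exp\Big(a\sum_t\phi_tw_t-\tfrac{a^2}2\sum_t\phi_t^2\Big)\,\Big|\,\mathcal H\Big]\\
&=1+a\sum_t\phi_t\zeta_t+a^2\sum_{s<t}\phi_s\phi_t\zeta_s\zeta_t+\tfrac{a^2}2\sum_t\phi_t^2\,\mathbb E_0[w_t^2-1\mid y_t]+O(a^3N^3).
\end{aligned}\tag{17}
$$
The remainder bound holds in every fixed $L^p(\mathbb P_0)$, uniformly in $\theta$ and $\pi$. Indeed, with $W=\sum_t(1+|w_t|)$, the third derivative of the exponential in $a$ is at most $CW^3e^{CaW}$, and $aN\le1$. The exponential itself lies between $e^{-CaW}$ and $e^{CaW}$. Jensen's inequality therefore gives $\langle\Lambda\rangle^{\pm1}=1+O(aN)$ in the same norms.

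By (14), only products of an assignment step and a clause step survive integration against $\chi$. Hence
$$
\langle\chi\Lambda\rangle=\frac{a^2}2\sum_{t\text{ clause}}\zeta_tZ_t+O(a^3N^3),\qquad Z_t=\sum_{s\text{ assignment}}\zeta_s\langle\psi_s\psi_t\rangle .
$$
Each $Z_t$ is determined before $\zeta_t$ is drawn, even under feedback. The summands are thus orthogonal, and
$$
\mathcal I(\pi)=\mathbb E_0\frac{\langle\chi\Lambda\rangle^2}{\langle\Lambda\rangle}=\frac{a^4}4\,\mathbb E_0[\zeta_0^2]\sum_{t\text{ clause}}\mathbb E_0Z_t^2+O(a^5N^5).
$$

Index assignment steps by their blocks, and put $\bar Z_t=\sum_{j\in I_t}|\zeta_j|$. Always $|Z_t|\le\bar Z_t$. A satisfying assignment attains equality for all clauses when the signs are matched to the $\zeta_j$.

If the formula is unsatisfiable, (15) shows that on every sample path some clause has $Z_t^2\le\bar Z_t^2-\gamma\min_j\zeta_j^2$. A union bound gives $\min_j|\zeta_j|\ge1/(2k)$ with probability at least $1/2$. The values (16) in the two cases are therefore separated by at least
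$$
c\gamma/(ak^2)-CN^5>4.
$$
The separating threshold involves only the first two absolute moments of $\zeta_0$, which are efficiently computable.

In both parts, $L=O(q)$, and the model can be evaluated to $p$ bits in time $2^{O(q)}p^{O(1)}$. Since $q^{d+1}=O(n)$ and $q=o(n)$, a sufficiently small $c$ contradicts ETH. ∎

Algorithm 1 solves both tasks, so its time exponent is optimal for finite-range sensors. Part (a) is an instance of the open-loop problem of [1]. In part (b), the inputs do not move the state, and the difficulty comes entirely from choosing what to learn.

### 6.2 Controller Memory

A controller with $M$ memory states computes its input from the current memory and updates the memory from the new output. Both maps may depend arbitrarily on time, on the model, and on an independent random seed. The law $\hat\pi$ is of this form.

**Theorem 9 (Memory lower bound).** *If $L$ is sufficiently large and $H\ge L^d$, there is an unconstrained instance for which every controller with cost within $\varepsilon$ of the optimum has $\log M\ge cL^{d+1}$.*

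**Proof.** Take $q=\lfloor c'L\rfloor$ and $n=\lfloor H/(2k)\rfloor$. For a small constant $c'$, we have $n\ge1$ and $\varepsilon/n\le a^6$.

During the first $k$ steps, let $g$ run through the signals $as_{j,0}$. Afterwards, set $g=0$. For each $j$, append $n$ steps with $x_t=as_{j,0}(\theta)+v_{t-1}$ and cost $(u_t-x_t)^2$. All other costs are zero.

Let $\bar s_j$ be the posterior mean of $s_{j,0}$ after the first $k$ steps. The excess cost is the sum of $\mathbb E(u_t-a\bar s_j)^2$ over the appended steps. Hence there is a time $t_j$ for each $j$ such that
$$
\sum_j\mathbb E\big(u_{t_j}/a^2-\bar s_j/a\big)^2\le a^2 .
$$

By (17), $\bar s_j/a=\zeta_j+O(ak^2)$ in $L^2(\mathbb P_0)$. Moreover, the joint law of the outputs and the seed is within $O(ak)$ of $\mathbb P_0$ in total variation. Each output is unsaturated with $\mathbb P_0$-probability greater than $2/3$. For large $q$, Markov's inequality and the law of large numbers show that, with $\mathbb P_0$-probability at least $1/2$, both of the following hold:

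- $|u_{t_j}/a^2-\zeta_j|\le\sqrt a$ for all $j$;
- at least $k/2$ of the first $k$ outputs are unsaturated.

Condition on the seed and the later outputs, which are independent of the $\zeta_j$. The vector $(u_{t_j})_j$ then takes at most $M$ values, one for each memory state after step $k$. An unsaturated $\zeta_j$ has density at most $1/2$. For a fixed vector, the two conditions therefore hold with probability at most $2^ka^{k/4}$. Thus $M2^ka^{k/4}\ge1/2$, and $\log M\ge cq^{d+1}$. ∎

**Remark (Scope of the lower bounds).** Both theorems also hold under Assumption 3. In Theorem 8(a), move $v_t$ into the constraint. In the other instances, delete it, which changes the cost by a constant.

Analyticity cannot be replaced by a bound on finitely many parameter derivatives. In Theorem 8(b), use $d=1$, one variable per block, frequencies up to $n$, and $a=n^{-K}$. For large $K$, the required derivatives are bounded, and the horizon is polynomial in $n$. The approximation problem is then NP-hard.

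## 7 Conclusion

For the systems considered here, Bayes-optimal output feedback under a closed-loop chance constraint can be approximated in quasi-polynomial time. With finite-range sensors, the required memory is $\Theta(\log^{d+1}(T/\varepsilon))$ bits. Under ETH, the logarithm of the required time has the same order. The exponent depends only on the number of unknown parameters.

Two questions remain open. For unlimited sensor range, the results place the exponent between $d+1$ and $2d+1$ without determining it. The proofs also require dissipation or contraction, so they do not cover integrating dynamics such as the crop model in [1].
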